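# On the number of stopping islands needed in last-success problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player watches finitely many independent Bernoulli trials with known success probabilities, may select one success, and is paid according to its rank counted from the last success. When the reward is unimodal in the rank, a single interval of acceptance, or *island*, is optimal. We show that this fails for general sets of target ranks, contrary to a remark of Derbazi. We then determine, up to absolute constants, the worst-case loss of the best rule with $k$ islands. For rewards in $[0,1]$ the loss is of order $1/k$. For target sets, that is, rewards in $\{0,1\}$, it is of order $1/(k\log k)$. If the success probabilities do not increase during the game, it is of order $k^{-4}$ for both classes of rewards. This last order is attained by identically distributed trials and by the records of the secretary problem.

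## 1 Introduction

Let $X_n,X_{n-1},\dots,X_1$ be independent Bernoulli trials, revealed in this order. We number them from the end of the game because ranks are counted from there. The *success profile* $p_j=\mathbb P(X_j=1)\in(0,1]$ is known. Write
$$q_j=1-p_j,\qquad S_j=X_1+\dots+X_j,\qquad t_j=\mathbb E S_j,\qquad \sigma_j^2=\operatorname{Var}S_j .$$
A success at trial $j$ is the $S_j$th last success, and stopping on it pays $w(S_j)$. Here $w:\{1,2,\dots\}\to[0,\infty)$ is the *rank reward*. Never stopping pays nothing, and we set $w(x)=0$ for $x\le0$. When $w$ is the indicator of a *target set* $I$, the player maximises the probability of selecting a success with rank in $I$.

More formally, the stopping rewards and the continuation payoffs are
$$f_j=\mathbb E\,w(1+S_{j-1}),\qquad g_j=\mathbb E\,w(S_j).$$
For $A\subset[1,n]$, let $W(A)$ be the expected payoff from stopping at the first success observed in $A$. The *islands* of $A$ are its maximal runs of consecutive integers. Put
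$$V=\max_A W(A),\qquad V_k=\max\{W(A): A\text{ has at most }k\text{ islands}\}.$$
By backward induction, $V$ is the value of the game. A *threshold rule* has $A=[1,j]$ and earns $g_j$. The *myopic rule* has $A=\{j:f_j\ge g_{j-1}\}$.

Threshold rules were shown to be optimal by Bruss [2] for $I=\{1\}$, by Bruss and Paindaveine [3] for $I=\{m\}$, by Tamaki [12] for $I=[1,m]$, and by Matsui and Ano [9] for $I=[\ell,m]$. Grau Ribas [6] studied time-dependent prizes for the last success, and Ano [1] gives a recent account of the monotone case with several choices. Derbazi [5] explained the optimality of the myopic rule through unimodality and total positivity. Stopping sets with several islands go back to the work of Presman and Sonin [11] on random horizons.

The version of [5] considered here closes by asserting that $g$ is unimodal, and the myopic rule optimal, for every finite target set. Example 2.4 shows that this is false. Our goal is to find the correct substitute, by measuring how close to optimal a rule with $k$ islands must come. We prove that the supremum of $V-V_k$ has the following orders for $k\ge2$. A profile is *declining* if $p_1\le\dots\le p_n$, so that success does not become more likely as the game proceeds.

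| | rewards in $[0,1]$ | target sets |
|---|---|---|
| all profiles | $1/k$ | $1/(k\log k)$ |
| declining profiles | $1/k^{4}$ | $1/k^{4}$ |

Each supremum runs over all $n$ and over the indicated profiles and rewards, so the extremal examples depend on $k$. A question of the same kind has been studied for prophet inequalities with few thresholds [10]. We know of no earlier bounds on this worst-case loss for last-success problems.

Informally, the logarithm arises as follows. A local pattern of target ranks can beat the threshold rules only at its lowest occurrence, so $k$ useful islands require many different patterns. These patterns have different effects only when $\sigma_j^2$ is at least of order $\log k$. That much variance flattens the payoffs by a factor $\log k$.

Section 2 collects properties of the payoffs and gives the counterexample. Section 3 proves the upper bounds. Section 4 constructs the matching examples, ending with identically distributed trials and records. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $C_r$ depends only on $r$, and $\Delta u(x)=u(x+1)-u(x)$.

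## 2 Peaks, islands and smoothing

Put $h_j(x)=\mathbb E\,w(x+S_j)$ for $x\in\mathbb Z$. Then $f_j=h_{j-1}(1)$, $g_j=h_j(0)$ and
$$h_j(x)=q_jh_{j-1}(x)+p_jh_{j-1}(x+1).\tag{1}$$
The value $v_j$ of the game played on the last $j$ trials satisfies
$$v_0=0,\qquad v_j=v_{j-1}+p_j(f_j-v_{j-1})^+ .\tag{2}$$
Thus $V=v_n$, and $B=\{j:f_j\ge v_{j-1}\}$ is an optimal stopping set. The sequence $v$ is nondecreasing, $g_j\le v_j$ for all $j$, and $v_j\le f_j$ for $j\in B$.

**Definition 2.1 (Number of peaks).** The number of peaks of a sequence $u$ is the supremum of those $r\ge1$ for which there are indices $x_1<y_1<x_2<\dots<y_{r-1}<x_r$ with $u(x_i)>u(y_i)<u(x_{i+1})$ for all $i<r$.

Part (i) below is an instance of the variation-diminishing property [8].

**Lemma 2.2.**

(i) The sequence $f$ has at most as many peaks as $(w(1),w(2),\dots)$.

(ii) Suppose $u_j=u_{j-1}+p_j(f_j-u_{j-1})^+$ for $j$ in an interval $J$, with any initial value. Then $\{j\in J:f_j\ge u_{j-1}\}$ has at most as many islands as $w$ has peaks.

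(iii) For $x\le0$ we have $h_j(x)\le\max_{0\le i\le j}g_i$.

*Proof.* (i) Consider the sequences $(h_0(1),\dots,h_j(1),h_j(2),h_j(3),\dots)$. For $j=0$ this is $w$, and for $j=n-1$ it begins with $f$. By (1), each sequence is obtained from the previous one by inserting convex combinations of neighbouring terms between them and then deleting terms. Neither operation increases the number of peaks.

(ii) Let $x_1<\dots<x_r$ be the largest points of the islands. For $i<r$, both $f_{x_i}$ and $f_{x_{i+1}}$ are at least $u_{x_i}$, whereas $f_{x_i+1}<u_{x_i}$. So $f$ has at least $r$ peaks, and (i) applies.

(iii) Use induction on $j$. For $j=0$ both sides vanish. For the inductive step, $h_j(0)=g_j$, and (1) covers $x\le-1$. ∎

Since $1\in B$, part (ii) recovers the optimality of a threshold rule for unimodal $w$. We also need a standard smoothing estimate.

**Lemma 2.3.** Let $S$ be a finite sum of independent Bernoulli variables, with variance $\sigma^2$. For every bounded $u:\mathbb Z\to\mathbb R$ and $r\ge1$,
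$$|\mathbb E\,\Delta^ru(S)|\le C_r(1+\sigma^2)^{-r/2}\sup|u|.$$

*Proof.* Let $\nu$ be the mass function of $S$. Fourier inversion gives
$$\max\nu\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos\theta)}\,d\theta\le C(1+\sigma^2)^{-1/2}.$$
As $\nu$ is unimodal, $\|\Delta\nu\|_1=2\max\nu$. Split the summands into $r$ groups, each of variance at least $\sigma^2/r-1/4$, with mass functions $\nu_1,\dots,\nu_r$. Then
$$\|\Delta^r\nu\|_1\le\prod_i\|\Delta\nu_i\|_1\le C_r(1+\sigma^2)^{-r/2}.$$
Summation by parts completes the proof. ∎

**Example 2.4 (Failure of the myopic rule).** Take $n=3$, $p_j=3/4$ and $I=\{1,3\}$. Then
$$(f_1,f_2,f_3)=(1,\tfrac14,\tfrac58),\qquad (g_0,g_1,g_2,g_3)=(0,\tfrac34,\tfrac38,\tfrac9{16}).$$
The sequence $g$ is not unimodal. The myopic rule uses $A=\{1,3\}$ and wins with probability $21/32$, while $A=\{1\}$ wins with probability $24/32$. The argument in [5] breaks down where a lemma on nonincreasing sequences is applied to a nondecreasing one.

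The myopic rule can lose almost everything. Let $M\ge2$, $n=2M+2$, $p_1=p_n=1$, $p_j=1/2$ otherwise, and $I=\{1,M+2\}$. Then
$$f_n=4^{-M}\binom{2M}{M}>4^{-M}\left(1+\binom{2M}{M+1}\right)=g_{n-1}.$$
The myopic rule stops at once and wins with probability $f_n\sim(\pi M)^{-1/2}$. Waiting for the last trial wins surely.

## 3 Near-optimality of rules with few islands

The loss $V-V_k$ is at most $V$ and is nonincreasing in $k$. For each upper bound it therefore suffices to achieve the stated order with $O(k)$ islands, for all large $k$.

### 3.1 A covering lemma

The *mass* of a set of trials is $\mu(A)=\sum_{j\in A}p_j$. Write $d_j=d_j(A)=v_j-W(A\cap[1,j])$. By (2),
$$d_j=\begin{cases}d_{j-1},& j\notin A\cup B,\\ q_jd_{j-1}+p_j(v_{j-1}-f_j)^+,& j\in A.\end{cases}\tag{3}$$

**Definition 3.1 ($\delta$-island).** Let $0\le m\le n$ and $\delta>0$. A *$\delta$-island above $m$* is an island of $\{j\in(m,n]:f_j\ge v_{j-1}-\delta\}$ that meets $B$. Let $N_m(\delta)$ be the largest size of a family of such islands with total mass less than $1$.

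Suppose $J=[a,z]$ is a $\delta$-island with $z<n$, and let $b=\max(J\cap B)$. Then $v_z=v_b$, so maximality of $J$ gives
$$f_{z+1}<v_b-\delta\le f_b-\delta.\tag{4}$$
We use the letters $a,b,z$ in this sense whenever we consider a $\delta$-island.

**Lemma 3.2.** Suppose $V\le1$ and $0<\delta<1$, and put $R=\lceil\log(1/\delta)\rceil$. If $A_0\subset[1,m]$ has $k_0$ islands, there is a set $A$ with at most
$$k_0+\sum_{r=0}^{R-1}\bigl(N_m(2^r\delta)+2\bigr)$$
islands such that $V-W(A)\le d_m(A_0)+5\delta$.

*Proof.* Start with $A=A_0$ and $j_0=n$, and add to $A$ in phases $r=0,\dots,R-1$. In phase $r$, consider the nonempty intersections of $(m,j_r]$ with the $2^r\delta$-islands above $m$. They cover $B\cap(m,j_r]$. Add them from the highest downwards, until the mass added in this phase reaches $1$ or none is left. Apart from the first and the last, the intervals added are whole $2^r\delta$-islands of total mass less than $1$. Hence at most $N_m(2^r\delta)+2$ are added.

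If none is left, end the construction; then (3) gives $d_{j_r}\le2^r\delta+d_m$. Otherwise let $j_{r+1}$ be one less than the smallest index added. In this case (3) gives
$$d_{j_r}\le2^r\delta+e^{-1}d_{j_{r+1}}.$$
Since every $d_j$ is at most $1$, we obtain
$$d_n\le\delta\sum_{r\ge0}(2/e)^r+\max(d_m,e^{-R})\le d_m+5\delta.\qquad∎$$

### 3.2 Arbitrary rank rewards

**Theorem 3.3.** For every profile, every nonnegative rank reward and every $k\ge1$, we have $V-V_k\le CV/k$.

*Proof.* The case $V=0$ is trivial, so normalise to $V=1$. By (1), $f_{j+1}\ge q_jf_j$. Consider a $\delta$-island with $z<n$ and mass $\mu<1$. By (4),
$$v_b-\delta>f_{z+1}\ge(1-\mu)f_b\ge(1-\mu)v_b\ge v_b-\mu .$$
Thus $\mu>\delta$, and $N_0(\delta)\le1+1/\delta$ for all $\delta>0$. Lemma 3.2 with $m=0$ and $\delta=1/k$ gives loss at most $5/k$ with $O(k)$ islands. ∎

### 3.3 Target sets

The improvement for target sets comes from treating separately the final part of the game, where the variance is small.

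**Lemma 3.4.** Let $w$ be the indicator of a target set, let $k$ exceed a suitable absolute constant, and suppose $\sigma_m^2\le e^{-12}\log k$. Then some $A_0\subset[1,m]$ with at most $k$ islands has $d_m(A_0)\le k^{-2}$.

*Proof.* Put $\varepsilon=k^{-2}$, $\ell=\lfloor\frac14\log_2k\rfloor$ and $x_j=1+\lfloor t_{j-1}\rfloor$. Apply the Bennett bound $\mathbb E\,e^{\lambda(S_i-t_i)}\le\exp(e^{|\lambda|}\sigma_i^2)$ with $\lambda=\pm12$. For $j\le m$ and large $k$ it gives
$$\mathbb P(|1+S_{j-1}-x_j|>\ell)\le2ke^{-12\ell}\le\varepsilon.\tag{5}$$

The *word* at an integer $x$ is $(w(x-\ell),\dots,w(x+\ell))$. Call $x$ *new* if its word occurs at no smaller integer. There are at most $2^{2\ell+1}\le2\sqrt k$ new integers. If $x_j$ is not new, its word also occurs at $x_j-s$ for some $s\ge1$. By (5) and Lemma 2.2(iii),
$$f_j\le h_{j-1}(1-s)+\varepsilon\le\max_{i<j}g_i+\varepsilon.\tag{6}$$

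For new $x$, let $w^x$ equal $w$ on $[x-\ell,x+\ell]$ and vanish elsewhere. It has at most $\ell+1$ peaks. If $x_j$ is new, put $f'_j=\mathbb E\,w^{x_j}(1+S_{j-1})$, so that $f_j-\varepsilon\le f_j'\le f_j$ by (5). Otherwise put $f'_j=0$. Define
$$u_0=0,\qquad u_j=\max\{g_j,\;u_{j-1}+p_j(f'_j-u_{j-1})^+\}\qquad(1\le j\le m).$$
This sequence is nondecreasing and dominates $g$.

We claim that $v_j\le u_j+\varepsilon$. If $x_j$ is new, the inductive step holds because the right side of (2) is nondecreasing in $v_{j-1}$ and in $f_j$, and grows by $\varepsilon$ when both do. If $x_j$ is not new, it follows from (6) and $v_j\le\max(v_{j-1},f_j)$.

Let $j_*$ be the largest index in $[0,m]$ with $u_{j_*}=g_{j_*}$, and take
$$A_0=[1,j_*]\cup\{j\in(j_*,m]:x_j\text{ is new and }f'_j\ge u_{j-1}\}.$$
For $j>j_*$ we have $u_j=u_{j-1}+p_j(f'_j-u_{j-1})^+$. Induction from $j_*$ therefore gives $W(A_0)\ge u_m\ge v_m-\varepsilon$.

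For each new $x$, the set $\{j\in(j_*,m]:x_j=x\}$ is an interval. By Lemma 2.2(ii) applied to $w^x$, it contributes at most $\ell+1$ islands. Hence $A_0$ has at most $1+2\sqrt k\,(\ell+1)\le k$ islands. ∎

**Theorem 3.5.** For every profile, every target set and every $k\ge2$, we have $V-V_k\le C/(k\log k)$.

*Proof.* Let $k$ be large, and let $m$ be the largest index with $\sigma_m^2\le e^{-12}\log k$. If $m=n$, Lemma 3.4 suffices. Otherwise $\sigma_j^2\ge e^{-12}\log k-1/4$ for $j\ge m$. For these $j$, Lemma 2.3 gives $|\Delta^2h_j|\le\kappa:=C/\log k$.

Consider a $\delta$-island above $m$ with $z<n$ and mass $\mu<1$. Since $b\in B$,
$$\Delta h_{b-1}(0)=f_b-g_{b-1}\ge f_b-v_{b-1}\ge0 .$$
Hence $\Delta h_{b-1}(x)\ge-\kappa x$ for $x\ge0$. For $b\le j\le z$, equation (1) now yields
$$f_{j+1}-f_j=p_j\,\mathbb E\,\Delta h_{b-1}(1+S_{j-1}-S_{b-1})\ge-\kappa(1+\mu)p_j .$$
Summing and using (4), we find $\delta<2\kappa\mu$. Therefore $N_m(\delta)\le1+2\kappa/\delta$ for all $\delta>0$.

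Apply Lemma 3.2 with $\delta=1/(k\log k)$ and the set $A_0$ of Lemma 3.4. It produces $O(k)$ islands and loss at most $k^{-2}+5\delta$. ∎

### 3.4 Declining profiles

**Theorem 3.6.** For every declining profile, every rank reward with values in $[0,1]$ and every $k\ge1$, we have $V-V_k\le C/k^4$.

*Proof.* We show that $N_0(\delta)\le C(1+\delta^{-1/4})$ for all $\delta>0$. Lemma 3.2 with $m=0$ and $\delta=k^{-4}$ then gives the result. For $\delta\ge1$ there is only one $\delta$-island, so assume $\delta<1$.

Put $D_r(j)=\Delta^rh_{j-1}(1)$, so that $D_0=f$. By (1),
$$D_r(j+1)-D_r(j)=p_jD_{r+1}(j).\tag{7}$$
If $D_r$ takes both signs on an interval $H$, it follows that
$$\max_H|D_r|\le\mu(H)\max_H|D_{r+1}|.\tag{8}$$
If $p_j\le1/2$, then $\sigma_{j-1}^2\ge t_{j-1}/2$, and Lemma 2.3 gives
$$|D_r(j)|\le C_r(1+t_{j-1})^{-r/2}.\tag{9}$$

Take a family of $\delta$-islands of total mass less than $1$. Discard those containing $1$, $n$, or a trial with $p_j>1/2$. At most three are discarded. For a remaining island $J=[a,z]$, put $J^+=[a-1,z]$. These enlarged intervals are disjoint, and $\mu(J^+)\le2\mu(J)$ because the profile is declining.

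We have $f_{a-1}<v_{a-2}\le f_b$, and $f_{z+1}<f_b$ by (4). So $D_1$ is positive somewhere in $[a-1,b-1]$ and negative somewhere in $[b,z]$. By (4), (7) and (8),
$$\delta<2\mu(J)^2\max_{J^+}|D_2|.\tag{10}$$

Group the remaining islands into consecutive triples, discarding at most two more. For each triple, let $H$ be the smallest interval containing its three sets $J^+$. Put
$$\lambda=\mu(H),\qquad\tau=1+t_{\min H-1},\qquad\kappa_H=\max_H|D_2|.$$
On $H$, the sequence $D_1$ changes sign at least five times. By (7), passing from $D_r$ to $D_{r+1}$ loses at most one sign change. Thus $D_2,\dots,D_5$ all take both signs on $H$. Using (9) with $r=2$, and (8) four times followed by (9) with $r=6$, we get
$$\kappa_H\le C\min(\tau^{-1},\lambda^4\tau^{-3}).\tag{11}$$

Let $T=\delta^{-1/2}$. If $\kappa_H\le1/T$, then by (10) each island of the triple has mass at least $c\delta^{1/4}$. There are $O(\delta^{-1/4})$ such triples.

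If $\kappa_H>1/T$, then (11) gives $\tau\le CT$ and $\lambda\ge c\tau^{3/4}T^{-1/4}$. The real intervals $[\tau,\tau+\lambda)$ of different triples are disjoint. Hence at most $C(2^iT)^{1/4}$ of these triples have $2^i\le\tau<2^{i+1}$. Summing over $1\le2^i\le CT$ gives $O(T^{1/2})=O(\delta^{-1/4})$ triples, as required. ∎

**Remark 3.7.**

(i) An island with largest point $z$ contributes at most $g_z$ to $W(A)$, so $V_k\le k\max_jg_j$. Theorem 3.3 then shows that the best threshold rule earns at least $cV$. By Example 2.4, the myopic rule has no such guarantee.

(ii) Theorem 3.3 does not extend to the arbitrary sequences $f$ allowed in [5]. Take $K$ trials with probability $1/K$ and reward $1$, separated by sure successes with reward $0$. Then $V\ge1-1/e$, but $V_k\le k/K$.

(iii) For bounded $w$, the three upper bounds also hold for the infinite sequences of trials with summable success probabilities studied in [5]. Truncating the sequence changes the payoff of any rule by at most $\sup w$ times the mass removed.

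## 4 Lower bounds

Since $V-V_k$ is nonincreasing in $k$, it suffices to treat large $k$.

### 4.1 Rare trials separated by sure successes

Put $K=5k$ and $\eta=1/(8K)$. Fix an integer $M\ge0$, and let $R=M+K$. Let $Z$ be such that $Z+M\sim\mathrm{Bin}(2M,1/2)$. Independently of $Z$, let $Y_0=0$ and $Y_i\sim\mathrm{Bin}(i-1,\eta)$ for $1\le i\le K$. Then
$$|Z+Y_i|\le R,\qquad\mathbb P(Y_i\ne0)\le\tfrac18,\qquad\mathbb EY_i^2\le\tfrac9{64}.\tag{12}$$

**Lemma 4.1.** Let $G\ge0$, $\beta>0$ and $\gamma=\eta\beta/8$. Suppose that $w_0,\dots,w_K:\mathbb Z\to[0,1]$ vanish outside $[-R,R]$, and that the functions $H_i(x)=\mathbb E\,w_i(x+Z+Y_i)$ satisfy

(a) $H_i(x)\le G-\beta/4$ for all $i$ and all $x\ne0$;

(b) $G-\gamma/100\le H_0(0)\le G$, and $G+\gamma\le H_i(0)\le G+2\gamma$ for $i\ge1$.

Put $s_i=5R(i+1)$ and $w(x)=\sum_iw_i(x-s_i)$. Then for this reward there is a profile with $V-V_k\ge\beta/(6400k)$.

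*Proof.* Give trials $1,\dots,2M$ probability $1/2$. They have $f_j=0$, since $w$ vanishes below $4R$. Continue the numbering with *sure* trials, of probability $1$, and assign them the *positions* $M+1,M+2,\dots,s_K$. For $1\le i\le K$, insert a *rare* trial, of probability $\eta$, immediately below the sure trial at position $s_i$. Assign it the same position.

Suppose trial $j$ has position $x$ and has $r$ rare trials below it. Then $1+S_{j-1}$ is distributed as $x+Z+\mathrm{Bin}(r,\eta)$, with independent terms. Hence the $i$th rare trial has $f_j=H_i(0)$.

A sure trial has $f_j=0$ unless its position is $s_i+x$ for some $i$ and some $|x|\le2R$. In that case
$$f_j=\begin{cases}H_i(x),&i=0\text{ or }x<0,\\(1-\eta)H_i(x)+\eta H_i(x+1),&i\ge1\text{ and }x\ge0.\end{cases}$$
All these values are at most $G$. This is immediate from (a) and (b) except when $i\ge1$ and $x=0$, where $f_j\le G+2\gamma-\eta\beta/4=G$.

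Any two rare trials have a sure trial between them. Within one island, the player can therefore reach at most one rare trial. Thus
$$V_k\le G+2\gamma k\eta=G+\gamma/20 .$$
Accepting all rare trials and the sure trial at position $s_0$ gives
$$V\ge G-\gamma/100+\gamma(1-e^{-1/8})\ge G+\gamma/10 .$$
The difference is at least $\gamma/20=\beta/(6400k)$. ∎

**Theorem 4.2.** For every $k\ge1$ there are a profile and a rank reward with values in $[0,1]$ such that $V-V_k\ge1/(6400k)$.

*Proof.* Take $M=0$, $G=1/2$ and $\beta=1$. Let each $w_i$ be supported at $0$, with $w_0(0)=1/2$ and $w_i(0)=(1/2+\gamma)/\mathbb P(Y_i=0)\le1$ for $i\ge1$. Then (b) holds by construction. By (12), $H_i(x)\le1/8$ for $x\ne0$, which gives (a). ∎

### 4.2 Target sets

With rewards in $\{0,1\}$, the heights $H_i(0)$ can no longer be adjusted by scaling. We adjust them by deleting points from one fixed pattern.

**Theorem 4.3.** For every $k\ge2$ there are a profile and a finite target set such that $V-V_k\ge c/(k\log k)$.

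*Proof.* Let $k$ be large and $M=\lceil800\log k\rceil$.

*The pattern.* Write $Z=Z'+\xi$, where $\xi$ is a fair Bernoulli variable independent of $Z'$. The mass function $\nu$ of $Z'$ is unimodal and symmetric about $-1/2$. Choose $a\ge1$ maximising $\nu(a-1)-\nu(a)$, and let $2\beta$ be this maximum.

We have $\nu(0)=\mathbb P(Z=0)\ge1/(2\sqrt M)$, and $\nu(y)\le1/(2y+2)$ for $y\ge0$. So $\nu$ falls by at least $1/(4\sqrt M)$ between $0$ and $\lfloor2\sqrt M\rfloor$. Consequently
$$\frac1{16M}\le\beta\le\frac12\,\mathbb P(Z=0).\tag{13}$$

Let $E=(a+2\mathbb Z)\cup[-a,a]$ and $\Phi(x)=\mathbb P(x+Z\in E)$. The function $\Phi$ is even. Of two consecutive integers $y$ and $y+1$, at least one lies in $E$, and both do exactly when $-a\le y\le a-1$. Conditioning on $Z'$ gives
$$\Phi(x)=\tfrac12+\tfrac12\,\mathbb P(-a\le x+Z'\le a-1).$$
For $x\ge0$, it follows that
$$\Phi(x)-\Phi(x+1)=\tfrac12\bigl(\nu(a-1-x)-\nu(a+x)\bigr)\in[0,(2x+1)\beta],$$
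with value $\beta$ at $x=0$. Hence $\beta\le\Phi(0)-\Phi(x)\le\beta x^2$ for $x\ne0$. Put $G=\Phi(0)-\beta/2$. Averaging over $Y_i$ and using (12), we obtain
$$\begin{aligned}G+\beta/4\le\mathbb P(Z+Y_i\in E)&\le G+\beta/2,\\ \mathbb P(x+Z+Y_i\in E)&\le G-\beta/4\qquad(x\ne0).\end{aligned}\tag{14}$$
The indicator of *any* subset of $E$ therefore satisfies condition (a) of Lemma 4.1.

*The deletions.* Fix $i$. Let $y_0<\dots<y_m$ be the points of $a+2\mathbb Z$ in $[0,M/10]$, and put $\alpha_l=\mathbb P(Z+Y_i=y_l)$. For $M\ge40$ and every integer $y\le M/10$, we have $\mathbb P(Z=y+1)\ge\frac45\mathbb P(Z=y)$. Since $Y_i\ge0$, this gives
$$\alpha_{l+1}\ge\tfrac12\alpha_l,\qquad\alpha_0\ge\tfrac78\cdot\tfrac45\,\mathbb P(Z=0)\ge\beta .$$
By Hoeffding's inequality and $\mathbb Ee^{Y_i}\le C$,
$$\alpha_m\le\mathbb P(Z\ge M/20)+\mathbb P(Y_i\ge M/20-2)\le Ce^{-M/400}\le Ck^{-2}.$$
By (13), $\gamma\ge c/(k\log k)$, so $\alpha_m\le\gamma/100$ for large $k$.

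Set the goal at $G-\gamma/100$ if $i=0$, and at $G+\gamma$ otherwise. By (14), $\mathbb P(Z+Y_i\in E)$ exceeds the goal by an amount in $[0,\beta]$. For $l=0,\dots,m$ in turn, delete $y_l$ from $E$ if $\alpha_l$ is at most the remaining excess. By induction, the excess lies in $[0,2\alpha_l]$ before step $l$ and in $[0,\alpha_l]$ after it. It therefore ends in $[0,\gamma/100]$.

Let $w_i$ be the indicator of the remaining points in $[-R,R]$. By (12), this truncation does not affect $H_i(0)$, so (b) holds. The reward of Lemma 4.1 is now the indicator of a finite set, and its loss is at least $\beta/(6400k)\ge c/(k\log k)$. ∎

For fixed $n$ and $w$, both $V$ and $V_k$ are continuous in the profile. Theorems 4.2 and 4.3 thus remain true, with smaller constants, if all $p_j$ are required to be less than $1$.

### 4.3 Identically distributed trials and records

The records of a uniformly random permutation, which are the candidates of the secretary problem, have the declining profile $p_j=1/(n+1-j)$. To round a real reward to a target set, we use the existence of stable one-bit sigma-delta quantisers. Güntürk and Li [7] use such quantisers in a similar way for binomial averages.

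**Theorem 4.4 (Daubechies and DeVore [4]).** For every $r\ge1$ and every sequence $y(1),y(2),\dots$ in $[1/4,3/4]$, there are sequences $\chi$ and $u$ such that $\chi(x)\in\{0,1\}$, $|u(x)|\le C_r$ and $y(x)-\chi(x)=\Delta^ru(x)$ for all $x\ge1$.

**Theorem 4.5.** For every $k\ge1$ there is a finite target set such that $V-V_k\ge c/k^4$ for all sufficiently large $n$, both for a suitable constant profile and for the record profile.

*Proof.* Let $\omega=1/(Qk)$, where $Q$ is a large absolute integer chosen at the end. The constants below do not depend on $Q$. Put $L=\omega^{-2}$. We use only that
$$t_n>3L,\qquad p_j\le\omega^5\quad\text{whenever }t_{j-1}\le3L .$$
For large $n$, this holds for the constant profile $p_j=\omega^5$ and for the record profile.

*The target set.* Put $\alpha=e^{-3}/4$, $F=1/2+\alpha$ and $\zeta=1+\mathrm i\omega$. Define
$$y(x)=\tfrac12+\alpha\operatorname{Re}\zeta^{x-1}\quad(1\le x\le5L),\qquad y(x)=\tfrac12\quad(x>5L).$$
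Since $|\zeta|^{5L}\le e^{5/2}$, this sequence lies in $[1/4,3/4]$. Take $\chi$ from Theorem 4.4 with $r=5$, and let
$$I=\{x\in[L,2L]:\chi(x)=1\}.$$

Write $S=S_{j-1}$ and $t=t_{j-1}$, and suppose first that $L/2\le t\le3L$. Lemma 2.3 gives $\mathbb E(y-\chi)(1+S)=O(\omega^5)$. Moreover,
$$\mathbb E\,\zeta^S=\prod_{l<j}(1+\mathrm i\omega p_l)=e^{\mathrm i\omega t}+O(\omega^5).$$
By the Cauchy–Schwarz and Chernoff inequalities,
$$\mathbb E\bigl[|\zeta|^S;S\ge5L\bigr]\le e^{3/2}\,\mathbb P(S\ge5L)^{1/2}\le Ce^{-cL}.$$
Together these give $\mathbb E\chi(1+S)=\frac12+\alpha\cos\omega t+O(\omega^5)$.

By Chernoff's inequality, the event $1+S\in[L,2L]$ has probability $O(e^{-cL})$ when $t\notin[L/2,3L]$. It has probability $1-O(e^{-cL})$ when $t\in[5L/4,7L/4]$. Hence, with $\varepsilon=C\omega^5$,
$$\begin{aligned}f_j&\le F-\alpha(1-\cos\omega t)+\varepsilon&&(t\le3L),\\ f_j&\le\varepsilon&&(t>3L),\\ f_j&\ge F-\alpha(1-\cos\omega t)-\varepsilon&&(5L/4\le t\le7L/4).\end{aligned}\tag{15}$$

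*Rules with $k$ islands.* Let $\Gamma$ consist of the trials for which $t_{j-1}$ is at most $3L$ and lies within $1/(10k)$ of a multiple of $2\pi/\omega$. By (15), $f_j\le F+\varepsilon$ everywhere, and $f_j\le F+\varepsilon-c\omega^2/k^2$ outside $\Gamma$. The set $\Gamma$ splits into clusters, one for each multiple. For large $Q$, each cluster has mass at most $1/(4k)$, and each gap between consecutive clusters has mass at least $2$.

Let $A$ have at most $k$ islands. For each island that meets $\Gamma$, mark the highest cluster it meets. The probability of stopping in a marked cluster is at most $1/4$. To stop elsewhere in $\Gamma$, the player must pass a whole gap contained in $A$, and so must see no success in the highest such gap. This has probability at most $e^{-2}<1/4$. The player therefore stops in $\Gamma$ with probability at most $1/2$, and
$$V_k\le F+\varepsilon-c\omega^2/k^2.\tag{16}$$

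*A rule with more islands.* Let $\theta_1<\dots<\theta_m$ be the multiples of $2\pi/\omega$ in $[5L/4+3,\,7L/4-3]$, so that $c/\omega\le m\le1/\omega$. Accept the trials in the disjoint intervals
$$A_i=\{j:|t_{j-1}-\theta_i|\le3/i\},\qquad 1\le i\le m.$$
We have $4/i\le\mu(A_i)\le7/i$, and (15) gives $f_j\ge F-\varepsilon-\omega^2/i^2$ on $A_i$. For $0\le i\le m$, the probability of no success in $A_{i+1}\cup\dots\cup A_m$ is at most $((i+1)/(m+1))^4$. Therefore
$$F-\varepsilon-V\le\frac1{m^4}+\sum_{i=1}^m\Bigl(\frac{i+1}{m}\Bigr)^4\cdot\frac7i\cdot\frac{\omega^2}{i^2}\le C\omega^4 .$$

Combining this with (16), we obtain
$$V-V_k\ge\frac{c\,\omega^2}{k^2}-C\omega^4=\Bigl(\frac c{Q^2}-\frac C{Q^4}\Bigr)\frac1{k^4}.$$
A sufficiently large $Q$ completes the proof. ∎

Theorems 4.2, 4.3 and 4.5 match Theorems 3.3, 3.5 and 3.6 respectively, which establishes the table in the introduction.

## References

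[1] K. Ano. Monotone multiple stopping and last-success problems. arXiv:2610.10237 (2026).

[2] F. T. Bruss. Sum the odds to one and stop. *Ann. Probab.* 28 (2000), 1384–1391.

[3] F. T. Bruss and D. Paindaveine. Selecting a sequence of last successes in independent trials. *J. Appl. Probab.* 37 (2000), 389–399.

[4] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158 (2003), 679–710.

[5] Z. Derbazi. On a connection between total positivity and Bernoulli stopping problems. arXiv:2411.07103. The assertions on arbitrary target sets are the last lemma and the last remark of Section 4; they do not appear in every version.

[6] J. M. Grau Ribas. An extension of the last-success-problem. *Statist. Probab. Lett.* 156 (2020).

[7] C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181.

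[8] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[9] T. Matsui and K. Ano. Compare the ratio of symmetric polynomials of odds to one and stop. *J. Appl. Probab.* 54 (2017), 12–22.

[10] S. Perez-Salazar, M. Singh and A. Toriello. The IID prophet inequality with limited flexibility. arXiv preprint (2022).

[11] E. L. Presman and I. M. Sonin. The best choice problem for a random number of objects. *Theory Probab. Appl.* 17 (1972), 657–668.

[12] M. Tamaki. Sum the multiplicative odds to one and stop. *J. Appl. Probab.* 47 (2010), 761–777.
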